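# The Price of Layerwise Stability Bounds for Graph Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The stability of a graph convolutional neural network (GCNN) is usually certified layer by layer. Treating each layer as a MIMO filter removes the explicit dependence on width, but the bound can still far exceed the true sensitivity. In this paper, we determine how much of this gap is unavoidable when the network may be replaced by any other that computes nearly the same map. Consider a ReLU GCNN of any depth, width and filter order, with true gain $B$ and true stability constant $\Gamma$ under relative graph perturbations. We prove that it is approximated within $\delta$, on all graphs at once, by a GCNN whose layerwise MIMO bound is $O(B\Gamma^2/\delta^2)$, and that this order is optimal for $\Gamma\ge B\ge 8\delta$. For absolute perturbations with true constant $\Lambda$, the optimal order is $B\Lambda/\delta$. Thus layerwise stability bounds cannot be made tight in general, but their loss is independent of every dimension of the problem. SISO bounds admit no such guarantee. We also identify the robustness radius that governs the best layerwise bound of each individual map.**

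***Index Terms*—Graph convolutional neural networks, MIMO graph filters, graph perturbations, stability, semidefinite programming.**

## I. Introduction

Graph convolutional neural networks (GCNNs) process signals on graphs by alternating banks of graph convolutional filters (GCFs) with nodewise nonlinearities. Since the graph is often estimated, time-varying or under attack, one would like a guarantee that small changes in the graph cause small changes in the output.

The work [1] gave such a guarantee for relative perturbations and integral Lipschitz filters. Later works treated edge rewiring [2], random link losses [3] and random signals [4]. Zhang and Zhao [5] observed that the bound of [1] is much larger than the changes seen in simulations, because it adds up single-input-single-output (SISO) filters one at a time. They analyzed each layer as one multiple-input-multiple-output (MIMO) filter, obtained a smaller bound, and used its constants as a training penalty.

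This raises a question about the method itself. Penalizing a layerwise bound is harmless only if every stable map can be represented, at least approximately, by a network for which that bound is small. For the Lipschitz constant of ordinary networks, the corresponding question has a positive answer. Layerwise certified networks approximate all 1-Lipschitz functions [6], [7], including vector-valued ones [8], and penalizing the product bound tends to make it tight in practice [9]. For graph perturbations, we know of no upper or lower bound on the best certificate attainable for a given map. Universal approximation theorems for graph networks [10], [11] do not control it.

We answer the question up to absolute constants. At accuracy $\delta$, the best layerwise MIMO bound for maps with gain $B$ and true stability constant $\Gamma$ has worst-case order $B\Gamma^2/\delta^2$. The lower bound shows that no training procedure can remove the gap. The upper bound shows that the gap need not grow with the graph size, depth, width or filter order. SISO bounds do not have this property.

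The upper bound is proved by duality. On a fixed graph, fitting a certified network is a semidefinite program. If the fit is poor, we turn a dual solution into a larger graph on which the target map is unstable. This plan is inspired by the semidefinite characterizations of quantum query complexity [12], [13] and by Ball's use of Markov chains in Lipschitz extension [14]. It also uses Akcoglu's dilation of positive contractions [15]. The lower bound uses a propagation estimate of Lieb–Robinson type [16]. The main proofs follow the references.

## II. Preliminaries on GCNN

A graph on $N$ nodes is described by a real symmetric shift operator $S$ with $\|S\|\le1$. Here $N$ is arbitrary, and weights may have either sign. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A GCNN $\Psi$ maps a signal $X_0=X\in\mathbb R^{N\times F_0}$ to $\Psi(S,X)=X_L$ through

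$$X_\ell=\sigma_\ell\Big(\sum_{k=0}^K S^kX_{\ell-1}H_{\ell k}\Big),\qquad \ell=1,\dots,L. \tag{1}$$

The activation $\sigma_\ell$ applies one 1-Lipschitz map, vanishing at the origin, to every row. In a *ReLU GCNN*, each channel's activation is either the ReLU or the identity. A layer is *nodewise* if $H_{\ell k}=0$ for $k\ge1$, and is a *graph layer* otherwise.

The frequency response of layer $\ell$ is $H_\ell(\lambda)=\sum_k\lambda^kH_{\ell k}^T$. Let $B_\ell$, $C_\ell$ and $C'_\ell$ be the least constants such that, on $[-1,1]$,

$$\|H_\ell(\lambda)\|\le B_\ell,\qquad \|H_\ell(\lambda)-H_\ell(\mu)\|\le\min\Big\{\frac{2C_\ell}{|\lambda+\mu|},\,C'_\ell\Big\}|\lambda-\mu| .$$

The layerwise gain and the layerwise stability bounds are

$$\mathcal B(\Psi)=\prod_\ell B_\ell,\qquad \mathcal C(\Psi)=\sum_\ell 2C_\ell\prod_{j\ne\ell}B_j,\qquad \mathcal C_{\rm abs}(\Psi)=\sum_\ell C'_\ell\prod_{j\ne\ell}B_j. \tag{2}$$

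The quantity $\mathcal C$ is the MIMO bound of [5, Thm. 6]. It is proved there for perturbations $S+ES+SE$ in which $E$ is nearly a multiple of the identity.

## III. The Price of a Layerwise Stability Bound

### A. Fundamentals

We consider maps $\Phi(S,X)$ that are defined on all graphs and have fixed numbers of input and output features.

**Definition 1** (Equivariant Map). A *lift* is a nonnegative matrix with at most one nonzero entry in each row. The map $\Phi$ is *equivariant* if $\Phi(S',JX)=J\Phi(S,X)$ whenever $J$ is a lift and $S'J=JS$.

Every ReLU GCNN is equivariant, because lifts commute with the ReLU. So is every pointwise limit of such networks. An equivariant map is positively homogeneous in $X$ and acts separately on the parts of a disjoint union of graphs.

**Definition 2** (True Constants). The map $\Phi$ has *gain* $B$, *absolute constant* $\Lambda$ and *relative constant* $\Gamma$ if, for all graphs and signals,

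$$\|\Phi(S,X)-\Phi(S,X')\|_F\le B\|X-X'\|_F,$$

$$\|\Phi(\hat S,X)-\Phi(S,X)\|_F\le\Lambda\|\hat S-S\|\,\|X\|_F,$$

$$\|\Phi(S+ES+SE,X)-\Phi(S,X)\|_F\le\Gamma\|E\|\,\|X\|_F+o(\|E\|). \tag{3}$$

In (3), $\|S\|<1$, the matrix $E$ is symmetric and otherwise arbitrary, and the remainder may depend on $S$ and $X$.

All three constants are finite for a GCNN. Let $\gamma_\ell$ be the least relative constant of the linear filter in layer $\ell$, and define $\mathcal C^*$ by replacing $2C_\ell$ with $\gamma_\ell$ in (2). Taking $S=\operatorname{diag}(\lambda,\mu)$ and $E$ off-diagonal shows that $\gamma_\ell\ge2C_\ell$, so $\mathcal C^*\ge\mathcal C$. By the triangle inequality over layers, $\Psi$ has relative constant $\mathcal C^*(\Psi)$, with no further assumption on $E$. We define $\mathcal C^*_{\rm abs}\ge\mathcal C_{\rm abs}$ in the same way from the absolute constants of the filters.

**Definition 3** (Price). Let $d(\Phi,\Psi)$ be the supremum of $\|\Phi(S,X)-\Psi(S,X)\|_F$ over all graphs of all sizes and all $\|X\|_F\le1$. The *price* of $\Phi$ at accuracy $\delta$ is

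$$P_\delta(\Phi)=\inf\{\mathcal C(\Psi):\ \Psi\text{ is a GCNN},\ d(\Phi,\Psi)\le\delta\}.$$

We define $P^*_\delta\ge P_\delta$ in the same way with $\mathcal C^*$.

### B. Price Analysis

Our main result converts true stability into certified stability.

**Theorem 4.** *Let $\Phi$ be equivariant with finite constants $B,\Gamma,\Lambda>0$. For every $n\ge1$ there are ReLU GCNNs $\Psi$ and $\Psi'$, each with at most $n$ graph layers and layerwise gain at most $2B$, such that*

$$\mathcal C^*(\Psi)\le4Bn,\qquad d(\Phi,\Psi)\le\frac{330\,\Gamma}{\sqrt n},$$

$$\mathcal C^*_{\rm abs}(\Psi')\le4Bn,\qquad d(\Phi,\Psi')\le\frac{140\,\Lambda}{n}.$$

The next theorem shows that neither rate can be improved, whatever widths, depths, filter orders and activations are used.

**Theorem 5.** *Let $0<\delta\le B/8$.*

*(a) For every $\Gamma\ge B$, there is a ReLU GCNN $\Phi$ with gain $B$ and relative constant $\Gamma$ such that every GCNN $\Psi$ with $d(\Phi,\Psi)\le\delta$ has at least $\Gamma^2/(96\delta^2)$ graph layers and*

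$$\mathcal C(\Psi)\ge\frac{B\Gamma^2}{5280\,\delta^2}.$$

*(b) For every $\Lambda\ge B$, there is a ReLU GCNN $\Phi$ with gain $B$ and absolute constant $\Lambda$ such that every GCNN $\Psi$ with $d(\Phi,\Psi)\le\delta$ has at least $\Lambda/(4\delta)$ graph layers and $\mathcal C_{\rm abs}(\Psi)\ge B\Lambda/(88\delta)$.*

Consequently, for $\Gamma\ge B\ge8\delta$,

$$\sup_\Phi P_\delta(\Phi)\ \asymp\ \sup_\Phi P^*_\delta(\Phi)\ \asymp\ \frac{B\Gamma^2}{\delta^2}, \tag{4}$$

where $\Phi$ ranges over ReLU GCNNs with gain $B$ and relative constant $\Gamma$, and the implied constants are absolute.

*Remark 6.* Theorem 4 controls the certificate and the number of graph layers. The widths, filter orders and number of nodewise layers are finite, but may be very large. The theorem uses identity channels, and it does not cover targets with biases or nonhomogeneous activations. On a fixed training set, the least squared error attainable by the architecture in the proof is exactly the value of the semidefinite program (7).

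The price of an individual map can also be described. Extend $\Phi$ to all symmetric matrices by $\tilde\Phi(S,X)=\Phi(S/\max\{1,\|S\|\},X)$, and put

$$\omega(t)=\sup\big\{\|\tilde\Phi(GSG^T,X)-\tilde\Phi(S,X)\|_F:\ S=S^T,\ \|G-I\|\le t,\ \|X\|_F\le1\big\}.$$

The *robustness radius* of $\Phi$ is $t_\delta=\sup\{t:\omega(t)\le\delta\}$. The matrix $G$ need not be symmetric.

**Theorem 7.** *Let $\Phi$ be as in Theorem 4, and suppose that $0<t_\delta<1/2$ for some $\delta>0$. Then*

$$P^*_{\delta/4}(\Phi)\ge\frac{\delta}{24\,t_\delta},\qquad P^*_{50\delta}(\Phi)\le\frac{10B}{t_\delta}.$$

When $\delta$ is a fixed fraction of $B$, both bounds have order $B/t_\delta$. This also explains the square in (4). A layerwise bound automatically certifies stability to small rotations of $S$, whereas (3) involves only symmetric $E$. Producing a rotation by an angle $\theta$ from symmetric perturbations takes total size of order $\sqrt\theta$.

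## IV. Examples

### A. A Stable GCNN Without a Small Bound

Let $h(\lambda)=(3\lambda-\lambda^3)/2$, and let $\Phi_n(S,\cdot)$ be the $n$-fold iterate of $x\mapsto|h(S)x|$, with the absolute value taken entrywise. For $0<a\le1/4$, put

$$\Phi(S,x)=(1-a)x+a\,\Phi_n(S,x). \tag{5}$$

This is a ReLU GCNN of width three and order three.

**Proposition 8.** *The map (5) has gain $1$ and relative constant $2a\sqrt{3n}$. Every GCNN within distance $a/2$ of it has at least $n$ graph layers and $\mathcal C\ge\frac n{2e}(a/2)^{1/n}$. With $h(\lambda)=\lambda$, the same statements hold with absolute constant $an$ and with $\mathcal C_{\rm abs}$.*

For example, take $a=1/n$ with $n\ge4$. The true relative constant tends to zero, yet every GCNN that computes this map has $\mathcal C\ge n/10$.

### B. SISO Bounds

Suppose that activations act entrywise. Let $\bar B_\ell$ and $\bar C_\ell$ be the matrices that list the bounds and integral Lipschitz constants of the individual entries of $H_\ell(\lambda)$. Adding these constants along all paths of the network gives

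$$\mathcal C_{\rm SISO}=\|M\|,\qquad M=2\sum_\ell\bar B_L\cdots\bar B_{\ell+1}\bar C_\ell\bar B_{\ell-1}\cdots\bar B_1 .$$

Theorem 4 has no analogue for this bound.

**Proposition 9.** *Let $W$ be an $F\times F$ orthogonal matrix with entries $\pm F^{-1/2}$. The map $\Phi(S,X)=SXW$ has $B=1$ and $\Gamma=2$, but every GCNN with entrywise activations within distance $1/4$ of it has $\mathcal C_{\rm SISO}\ge\sqrt F/2$.*

*Proof:* Use the one-node graphs $S=1$ and $S=0$, with the $g$-th basis vector as input. A scalar filter with integral Lipschitz constant $C$ changes by at most $2C$ between these graphs. Hence the output difference is bounded entrywise by column $g$ of $M$. It also lies within $1/2$ of row $g$ of $W$, so its inner product with that row is at least $1/2$, and its $\ell_1$ norm is at least $\sqrt F/2$. Therefore $\|M\|\ge\mathbf 1^TM\mathbf 1/F\ge\sqrt F/2$. ∎

## V. Conclusion

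We have determined the order of the best layerwise MIMO bound that a stable map can be given. Part of the gap between certified and true stability is intrinsic to layerwise analysis. For MIMO bounds, unlike SISO bounds, that part depends only on the true constants and the required accuracy. It remains open to control the size of the certified network, and to find the price when graphs are restricted to nonnegative weights or positive semidefinite shifts.

## References

[1] F. Gama, J. Bruna, and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, pp. 5680–5695, 2020.

[2] H. Kenlay, D. Thanou, and X. Dong, "On the stability of graph convolutional neural networks under edge rewiring," in *Proc. ICASSP*, 2021.

[3] Z. Gao, E. Isufi, and A. Ribeiro, "Stability of graph convolutional neural networks to stochastic perturbations," *Signal Process.*, vol. 188, 108216, 2021.

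[4] N. Zhang, H. Kenlay, L. Zhang, M. Cucuringu, and X. Dong, "On the stability of graph convolutional neural networks: A probabilistic perspective," arXiv:2506.01213.

[5] J. Zhang and Z. Zhao, "Improved stability bounds of graph convolutional neural networks under graph perturbations."

[6] C. Anil, J. Lucas, and R. Grosse, "Sorting out Lipschitz function approximation," in *Proc. ICML*, 2019.

[7] A. Goujon, "Universality of certifiably 1-Lipschitz ReLU networks," arXiv:2611.37762.

[8] D. Murari, T. Furuya, and C.-B. Schönlieb, "Universal approximation by 1-Lipschitz networks: The vector-valued case," arXiv:2612.03560.

[9] S. Kuang, Y. Xu, S. Sivaranjani, and X. Lin, "The multiplicative Lipschitz bound as an inductive bias," arXiv:2603.28113.

[10] N. Keriven and G. Peyré, "Universal invariant and equivariant graph neural networks," in *Proc. NeurIPS*, 2019.

[11] O. Amran, T. Gilat, and R. Levie, "A graphop analysis of graph neural networks on sparse graphs: Generalization and universal approximation," arXiv:2602.08785.

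[12] H. Barnum, M. Saks, and M. Szegedy, "Quantum query complexity and semi-definite programming," in *Proc. CCC*, 2003.

[13] T. Lee, R. Mittal, B. Reichardt, R. Špalek, and M. Szegedy, "Quantum query complexity of state conversion," in *Proc. FOCS*, 2011.

[14] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps," *Geom. Funct. Anal.*, vol. 2, pp. 137–172, 1992.

[15] M. A. Akcoglu, "A pointwise ergodic theorem in $L_p$-spaces," *Canad. J. Math.*, vol. 27, pp. 1075–1082, 1975.

[16] E. H. Lieb and D. W. Robinson, "The finite group velocity of quantum spin systems," *Commun. Math. Phys.*, vol. 28, pp. 251–257, 1972.

[17] M. Rosenblum and J. Rovnyak, *Hardy Classes and Operator Theory*. Oxford Univ. Press, 1985, ch. 6.

[18] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.

## VI. Proof of Theorem 4

Fix $n\ge1$ and $\rho\in\{1,\frac12,\frac14,\dots\}$, and put

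$$\epsilon=1/n,\qquad\kappa=\min\big\{6\Lambda\epsilon,\ \ 14\Gamma\sqrt\epsilon+2\Lambda\rho,\ \ 2\omega(2\epsilon)+2\Lambda\rho\big\}.$$

We construct a ReLU GCNN $\Psi$ with at most $n$ graph layers such that

$$\mathcal B(\Psi)\le2B,\qquad\mathcal C^*(\Psi)\le4Bn,\qquad d(\Phi,\Psi)\le23.2\,\kappa, \tag{6}$$

and such that $\mathcal C^*_{\rm abs}(\Psi)\le4Bn$ if $\rho=1$. The two parts of the theorem follow by taking $\rho$ small and $\rho=1$, respectively.

For $A\succeq0$, write $\|X\|_A^2=\operatorname{tr}X^*AX$. For a given graph $S$, write $|y|_\rho^2=\|Sy\|^2+\rho^2\|y\|^2$.

### A. The Architecture and Its Semidefinite Program

A *unit perceptron* is a ReLU GCNN whose layers are all nodewise, with weight matrices of norm at most one. It applies a positively homogeneous 1-Lipschitz map to each row.

Let $\mathcal P$ be the cone of symmetric matrices $P-V$, where $P\succeq0$ and $V$ is entrywise nonnegative with zero diagonal. This cone is closed, since the diagonal of $P-V$ bounds $P$. The next lemma is a bias-free counterpart of the finite interpolation result in [8].

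**Lemma 10.** *For every unit perceptron $\psi$, we have $ZZ^T-\psi(Z)\psi(Z)^T\in\mathcal P$. Conversely, if $ZZ^T-Z'Z'^T\in\mathcal P$ and $0<\eta<1$, some unit perceptron maps $Z$ to $\sqrt{1-\eta}\,Z'$.*

*Proof:* A linear contraction subtracts a positive semidefinite matrix from the Gram matrix of the rows. A ReLU on a channel $z=z_+-z_-$ subtracts $z_-z_-^T-(z_+z_-^T+z_-z_+^T)\in\mathcal P$. This proves the first claim.

For the converse, write $ZZ^T-Z'Z'^T=P-V$. Testing on $ae_j-be_k$ shows that the rows satisfy $\|az'_j-bz'_k\|\le\|az_j-bz_k\|$ for $a,b\ge0$. By homogeneity, we may therefore assume that the rows $z_j$ are nonzero and lie on distinct rays.

Put $a_{jj}=z_j$, and $a_{jk}=z_j/\|z_j\|-z_k/\|z_k\|$ for $k\ne j$. The function $\max\{0,\min_k\langle a_{jk},z\rangle\}$ is positive at $z_j$ and vanishes at the other rows. After rescaling, we obtain a unit perceptron $\chi$ with $\chi(z_j)=ce_j$ for some $c>0$. The unit perceptron $z\mapsto(\sqrt{1-\eta}\,z,\sqrt\eta\,\chi(z))$ produces the Gram matrix

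$$G_0=(1-\eta)ZZ^T+4\beta^2I,\qquad 4\beta^2=\eta c^2.$$

Since $ZZ^T+V\succeq Z'Z'^T$, the whole segment from $G_0$ to $G_0+(1-\eta)V$ lies above $4\beta^2I$.

Suppose that the current rows $z_j$ have Gram matrix at least $2\beta^2I$. Fix $j\ne k$ and $0\le s\le\beta$. After appending a zero channel, there is a unit vector $a$ with $\langle a,z_j\rangle=-s$ and $\langle a,z_k\rangle=\beta$ that is orthogonal to the other rows. The map $z\mapsto z+\max\{0,-\langle a,z\rangle\}a$ is a ReLU on one channel in rotated coordinates, so it is a unit perceptron. It adds $s\beta$ to entries $(j,k)$ and $(k,j)$ of the Gram matrix, subtracts $s^2$ from entry $(j,j)$, and changes nothing else.

Sweep $m$ times through all pairs $j<k$, with $s=(1-\eta)V_{jk}/(m\beta)$. The Gram matrix stays within $O(1/m)$ of the segment, so every step is available when $m$ is large. It ends at $G_0+(1-\eta)V-O(1/m)\succeq(1-\eta)Z'Z'^T$. A final linear contraction gives $\sqrt{1-\eta}\,Z'$. ∎

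We use the finite filter bank

$$\mathcal U=\{1,\ \lambda\}\cup\Big\{u_r(\lambda)=\frac{r+\mathrm i\lambda}{r-\mathrm i\lambda}:\ r=1,\tfrac12,\dots,\rho\Big\}.$$

A complex channel is a pair of real channels, so each $u_r$ is a real $2\times2$ MIMO filter. We replace these filters by polynomials at the end. Let $\mathcal K$ be the set of maps

$$X\mapsto\psi_n\circ U_n\circ\psi_{n-1}\circ\cdots\circ U_1\circ\psi_0(2BX).$$

Here the $\psi_\ell$ are unit perceptrons. Each $U_\ell$ has one block of complex channels for every $u\in\mathcal U$, and multiplies that block by $u(S)$. The set $\mathcal K$ is convex: split the input with weights $\sqrt\theta$ and $\sqrt{1-\theta}$, run two networks in parallel, and recombine with the same weights.

Fix $S$ and $X$ with $\|X\|_F=1$, and let $Y=\Phi(S,X)$. For a real matrix $\hat Y$ and Hermitian $N\times N$ matrices $G_{\ell u}\succeq0$, put

$$G_\ell^{\rm in}=\operatorname{Re}\sum_uG_{\ell u},\qquad G_\ell^{\rm out}=\operatorname{Re}\sum_uu(S)G_{\ell u}u(S)^*\qquad(1\le\ell\le n),$$

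together with $G_0^{\rm out}=4B^2XX^T$ and $G_{n+1}^{\rm in}=\hat Y\hat Y^T$. Consider the convex program

$$v=\min\|Y-\hat Y\|_F^2\quad\text{subject to}\quad G^{\rm out}_\ell-G^{\rm in}_{\ell+1}\in\mathcal P\quad(0\le\ell\le n). \tag{7}$$

Interpret $G_{\ell u}$ as the Gram matrix of the signal entering block $u$ of $U_\ell$. By Lemma 10, and because every stage is 1-Lipschitz,

$$v=\inf_{\Psi\in\mathcal K}\|Y-\Psi(S,X)\|_F^2.$$

Call real symmetric matrices $A_0,\dots,A_n$ a *chain* if $0\preceq A_t\preceq I$, each $I-A_t$ is entrywise nonnegative, and

$$u(S)^*A_tu(S)\preceq A_{t+1}\qquad(u\in\mathcal U,\ 0\le t<n). \tag{8}$$

**Lemma 11.** *The value $v$ is at most the supremum of $\|Y\|_{A_0}^2-4B^2\|X\|_{A_n}^2$ over all chains.*

*Proof:* Add $\eta I$ to $G_0^{\rm out}$, and call the new value $v_\eta$. The point with $G_{\ell,1}=\eta2^{-\ell}I$ and all other variables zero is strictly feasible, so strong duality holds. The multipliers $\Omega_0,\dots,\Omega_n$ lie in the dual cone of $\mathcal P$. They are therefore positive semidefinite with nonpositive off-diagonal entries. Minimizing the Lagrangian over $G_{\ell u}$ forces $u(S)^*\Omega_\ell u(S)\preceq\Omega_{\ell-1}$ and leaves

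$$v_\eta\le\min_{\hat Y}\big(\|Y-\hat Y\|_F^2+\|\hat Y\|_{\Omega_n}^2\big)-4B^2\|X\|^2_{\Omega_0}.$$

Put $A_t=I-(I+\Omega_{n-t})^{-1}$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, so $I-A_t$ is nonnegative. Moreover,

$$\|y\|_{A_t}^2=\min_z\big(\|y-z\|^2+\|z\|_{\Omega_{n-t}}^2\big).$$

Since $\|u(S)\|\le1$, this identity gives (8). Together with $A_n\preceq\Omega_0$, it also gives the claimed bound for $v_\eta$.

Elements of $\mathcal P$ have nonnegative trace, so the feasible sets are uniformly bounded for $\eta\le1$. Since $\mathcal P$ is closed, $v\le\liminf_{\eta\to0}v_\eta$. ∎

### B. Averaging a Chain

**Lemma 12.** *Every chain has a convex combination $A$ for which there is a real symmetric $T$ with $-A\preceq T\preceq A$ and*

$$|x^T(AS-T)y|\le17\epsilon\,\|x\|_A\,|y|_\rho\qquad\text{for all real }x,y. \tag{9}$$

*Proof:* The filters $1$ and $\lambda$ give $\Delta_t:=A_{t+1}-A_t\succeq0$ and $SA_tS\preceq A_{t+1}$. Let $K_t=A_tS-SA_t$. Evaluating (8) for $u_r$ on the vector $(r-\mathrm iS)z$ gives

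$$2r\,z^*(\mathrm iK_t)z\le\|(r-\mathrm iS)z\|_{\Delta_t}^2\le2z^*(r^2\Delta_t+S\Delta_tS)z.$$

Taking complex conjugates as well, we obtain $\pm\mathrm iK_t\preceq r\Delta_t+r^{-1}S\Delta_tS$. Put

$$P_t=\Delta_t+S\Delta_tS,\qquad Q_t=\rho^2\Delta_t+S\Delta_tS\preceq P_t.$$

Then $\pm\mathrm iK_t\preceq2(sP_t+s^{-1}Q_t)$ for every $s>0$. To see this, use $r=1$ if $s\ge1$, use $r=\rho$ if $s\le\rho$, and otherwise use an $r\in[s,2s]$. Hence $2s^2P_t+\mathrm isK_t+2Q_t\succeq0$ for all real $s$.

The matrix Fejér–Riesz theorem [17] states that a matrix polynomial of degree at most two that is positive semidefinite on $\mathbb R$ equals $(\Theta_0+s\Theta_1)^*(\Theta_0+s\Theta_1)$ for some complex matrices $\Theta_0,\Theta_1$. Let $Z_t$ be the entrywise imaginary part of $\Theta_1^*\Theta_0$. Comparing coefficients gives $K_t=Z_t-Z_t^T$. Thus $A_tS-Z_t$ is symmetric, and

$$|x^TZ_ty|\le2\|x\|_{P_t}\|y\|_{Q_t}. \tag{10}$$

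With $w_t=n-1-t$, define

$$W=\sum_{t<n}w_tA_t,\quad Z=\sum_{t<n}w_tZ_t,\quad\Sigma=\sum_{t\le n}A_t,\quad\bar A=W+5\Sigma,\quad\bar T=WS-Z.$$

The matrix $\bar T$ is symmetric. Summation by parts gives

$$\sum_{t<n}w_t\Delta_t\preceq\sum_{t=1}^{n-1}A_t,\qquad\sum_{t<n}w_t^2\Delta_t\preceq\sum_{t=1}^{n-1}(2w_t+1)A_t.$$

Using $SA_tS\preceq A_{t+1}$, we deduce

$$SWS\preceq W+\Sigma,\qquad\sum_{t<n}w_tP_t\preceq2\Sigma,\qquad\sum_{t<n}w_t^2P_t\preceq4\bar A.$$

The first two inequalities and (10) give

$$|x^T\bar Tx|\le\|x\|_W\|Sx\|_W+4\|x\|_\Sigma^2\le\|x\|_{\bar A}^2.$$

Since $\sum_tQ_t\preceq S^2+\rho^2I$, the third inequality, (10) and Cauchy–Schwarz give $|x^TZy|\le4\|x\|_{\bar A}|y|_\rho$.

Next put $\Delta_{-1}=A_0$. With sums over $-1\le t<n$, we have

$$\sum_t\Delta_t\preceq I,\qquad\sum_t(n-t)\Delta_t=\Sigma,\qquad\sum_t(n-t)^2\Delta_t\preceq2W+3\Sigma\preceq2\bar A.$$

Cauchy–Schwarz gives $|x^T\Sigma Sy|\le\sqrt2\|x\|_{\bar A}\|Sy\|$. As $\bar AS-\bar T=5\Sigma S+Z$, we conclude that

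$$|x^T(\bar AS-\bar T)y|\le12\|x\|_{\bar A}|y|_\rho.$$

Finally, divide $\bar A$ and $\bar T$ by the total weight $n(n-1)/2+5(n+1)\ge n^2/2$. This gives (9), because $12\sqrt2<17$. ∎

### C. From a Chain to a Graph Perturbation

**Lemma 13.** *Suppose that a map $\Phi$ has a finite absolute constant and relative constant $\Gamma$. Let $S(s)$, $0\le s\le1$, be symmetric and satisfy $\dot S=ES+SE^T$, where $E(s)$ is continuous and symmetric. Then*

$$\|\tilde\Phi(S(1),X)-\tilde\Phi(S(0),X)\|_F\le2\Gamma\|X\|_F\int_0^1\|E(s)\|\,ds.$$

*If (3) holds for all perturbations $ES+SE^T$, then $E(s)$ need not be symmetric.*

*Proof:* The function $\nu(s)=\max\{1,\|S(s)\|\}$ is Lipschitz, with $|\dot\nu/\nu|\le2\|E\|$ almost everywhere. For $0<\theta<1$, the path $\theta S/\nu$ satisfies the same differential equation with $E-(\dot\nu/2\nu)I$ in place of $E$. The map $s\mapsto\Phi(\theta S/\nu,X)$ is Lipschitz. By (3), its derivative has norm at most $2\Gamma\|E\|\|X\|_F$ almost everywhere. Integrate and let $\theta\to1$. ∎

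**Lemma 14.** *Let $J$ be a lift with $J^TJ=I$. Let $S'$ be symmetric, with*

$$\|S'\|\le1+\epsilon,\qquad J^TS'J=S,\qquad\|(S'J-JS)y\|\le\epsilon|y|_\rho\quad\text{for all }y.$$

*Then $\|\tilde\Phi(S',JX)-JY\|_F\le\kappa$.*

*Proof:* Put $D=S'J-JS$, so that $J^TD=0$. We move $S'$ to a symmetric $S''$ with $S''J=JS$. With $\nu=\max\{1,\|S''\|\}$, equivariance then gives

$$\tilde\Phi(S'',JX)=J\Phi(S/\nu,X).$$

Radial projection onto the unit ball is 2-Lipschitz, so $\tilde\Phi$ has absolute constant $2\Lambda$.

*First bound.* Take $S''=S'-DJ^T-JD^T$. Then $\|S''-S'\|\le\sqrt2\epsilon$ and $\nu-1\le(1+\sqrt2)\epsilon$. The total error is at most $(1+3\sqrt2)\Lambda\epsilon\le6\Lambda\epsilon$.

*Third bound.* Write $D=RS+R_0$, where

$$R=D(S^2+\rho^2I)^{-1}S,\qquad R_0=\rho^2D(S^2+\rho^2I)^{-1}.$$

Then $\|R\|\le\epsilon$, $\|R_0\|\le\epsilon\rho$ and $J^TR=J^TR_0=0$. Put

$$S^\flat=S'-R_0J^T-JR_0^T,\qquad G=I-RJ^T,\qquad S''=GS^\flat G^T.$$

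Since $G^TJ=J$, $S^\flat J=(J+R)S$ and $G(J+R)=J$, we have $S''J=JS$. Also $\nu\le(1+\epsilon)^2(1+2\epsilon)\le e^{4\epsilon}$.

Passing from $S'$ to $S^\flat$ changes the output by at most $2\Lambda\rho$. Passing from $S^\flat$ to $S''$ changes it by at most $\omega(\epsilon)$. Passing from $S$ to $S/\nu$ changes it by at most $\omega(2\epsilon)$. The total is at most $2\omega(2\epsilon)+2\Lambda\rho$.

*Second bound.* We estimate the last two changes differently. By Lemma 13, passing from $S$ to $S/\nu$ costs at most $\Gamma\log\nu\le4\Gamma\epsilon$.

Since $J^TR=0$, the singular value decomposition of $RJ^T$ splits $G$ orthogonally into an identity block and shears $G_r=\begin{pmatrix}1&0\\r&1\end{pmatrix}$ with $0\le r\le\epsilon$. We factor each shear by the classical Thomas–Wigner rotation identity. Choose $a\ge0$ with $\tanh^2a=r/2$, so that $a\le\sqrt r$, and put

$$O=\exp\begin{pmatrix}0&a\\a&0\end{pmatrix}\exp\begin{pmatrix}a&0\\0&-a\end{pmatrix}.$$

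For a $2\times2$ matrix $M$ with positive determinant and trace, the rotation in its polar decomposition has angle $\arctan\big((M_{21}-M_{12})/\operatorname{tr}M\big)$. This angle is $\arctan(r/2)$ for both $O$ and $G_r$. Writing $|M|=(M^TM)^{1/2}$, we get

$$G_r=O\,|O|^{-1}|G_r|.$$

Both $O$ and $G_r$ have determinant one, so $\|\log|O|\|\le2a$ and $\|\log|G_r|\|\le r$. Thus $G$ is a product of four exponentials of symmetric matrices whose norms sum to at most $5\sqrt\epsilon$. By Lemma 13, passing from $S^\flat$ to $S''$ costs at most $10\Gamma\sqrt\epsilon$. The total is at most $14\Gamma\sqrt\epsilon+2\Lambda\rho$. ∎

**Lemma 15.** *The matrix $A$ of Lemma 12 satisfies $\|Y\|_A\le B\|X\|_A+20\kappa$.*

*Proof:* Let $\alpha=1/400$. The matrix $M=I-2\alpha A$ is a symmetric, entrywise nonnegative contraction. Applying Perron–Frobenius to its irreducible blocks gives a strictly positive vector $p$ with $Mp\le p$.

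Following [15], take new nodes $(j,k)$, $(j,*)$ and $(*,k)$ for $1\le j,k\le N$, and define two lifts by

$$J_1e_j=\sum_k\sqrt{M_{jk}p_k/p_j}\;e_{(j,k)}+\sqrt{1-(Mp)_j/p_j}\;e_{(j,*)},$$

$$J_2e_k=\sum_j\sqrt{M_{jk}p_j/p_k}\;e_{(j,k)}+\sqrt{1-(Mp)_k/p_k}\;e_{(*,k)}.$$

Both are isometries, and $J_1^TJ_2=M$. Hence $J_\pm=(J_1\pm J_2)/2$ have orthogonal ranges, with

$$J_-^TJ_-=\alpha A,\qquad J_+^TJ_+=I-\alpha A.$$

Define symmetric operators $S_\pm$ on these ranges by

$$J_-^TS_-J_-=\alpha T,\qquad J_+^TS_+J_+=S-\alpha T.$$

Because $-A\preceq T\preceq A$, the operator $S_-$ is well defined and $\|S_-\|\le1$. Let $S'=S_+\oplus S_-\oplus0$. Then $J_1^TS'J_1=J_2^TS'J_2=S$.

Put $\Xi=AS-T$ and $R_\pm=J_\pm S-S_\pm J_\pm$. Since $J_-^TR_-=\alpha\Xi$, inequality (9) gives

$$\|R_-y\|\le17\sqrt\alpha\,\epsilon|y|_\rho.$$

Similarly, $R_+=-\alpha J_+(I-\alpha A)^{-1}\Xi$, so

$$\|R_+y\|\le17\alpha(1-\alpha)^{-1/2}\epsilon|y|_\rho.$$

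For $J=J_1$ and $J=J_2$, it follows that $\|(S'J-JS)y\|^2\le\frac{289}{399}\epsilon^2|y|_\rho^2$. The symmetric operator $S_+$ is similar to $S+\alpha(I-\alpha A)^{-1}\Xi$, so $\|S_+\|\le1+17\sqrt2\,\epsilon/399\le1+\epsilon$.

Lemma 14 therefore applies to both lifts with the same $S'$. Since $\tilde\Phi(S',\cdot)$ is $B$-Lipschitz,

$$\|(J_1-J_2)Y\|_F\le B\|(J_1-J_2)X\|_F+2\kappa.$$

The lemma follows from $\|(J_1-J_2)Z\|_F=\|Z\|_A/10$, which holds for every $Z$. ∎

Now $A_0\preceq A\preceq A_n$, and $(a+b)^2\le4a^2+\frac43b^2$. Hence every chain satisfies

$$\|Y\|_{A_0}^2-4B^2\|X\|_{A_n}^2\le\|Y\|_A^2-4B^2\|X\|_A^2\le\tfrac43(20\kappa)^2.$$

By Lemma 11, for every graph and every unit input,

$$\inf_{\Psi\in\mathcal K}\|\Phi(S,X)-\Psi(S,X)\|_F\le23.1\,\kappa. \tag{11}$$

### D. One Network for All Graphs

We first show that $\mathcal K$ is totally bounded in the distance $d$. Take an $\eta$-net of the unit sphere of $\mathbb R^{F_0}$, with $m$ points. In each block of $U_1$, project onto the complex span of the corresponding components of the $m$ images under $\psi_0$. The resulting nodewise projection $\Pi$ commutes with $U_1$, and

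$$\|\Pi\psi_0(z)-\psi_0(z)\|\le\eta\|z\|.$$

At a cost of $2B\eta$, we may therefore give every block of $U_1$ dimension $m$. Repeating this for $\psi_1,\dots,\psi_{n-1}$ fixes the widths of all graph layers, independently of the network, at a total cost of $2Bn\eta$. Homogeneous 1-Lipschitz maps between fixed Euclidean spaces form a totally bounded family on the unit sphere, by the Arzelà–Ascoli theorem. This proves the claim.

Let $\Psi_1,\dots,\Psi_q$ be an $\eta$-net of $\mathcal K$. For each graph and unit input, the function

$$f_{S,X}(\theta)=\Big\|\Phi(S,X)-\sum_k\theta_k\Psi_k(S,X)\Big\|_F^2$$

is continuous and convex on the simplex. A finite convex combination $\sum_j\mu_jf_{S_j,X_j}$ is again a function of this form. It corresponds to the disjoint union of the $S_j$, with inputs $\sqrt{\mu_j}X_j$. By (11), each such function has minimum at most $(23.1\kappa+\eta)^2$.

The minimax theorem [18] states that, for a convex family of continuous convex functions on a compact convex set, $\min_\theta\sup_ff(\theta)=\sup_f\min_\theta f(\theta)$. Since $\mathcal K$ is convex, we obtain a single $\Psi\in\mathcal K$ with $d(\Phi,\Psi)\le23.1\kappa+\eta$.

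It remains to check the filter constants. As $u_r(S)=2r(r-\mathrm iS)^{-1}-I$, its derivative in a direction $\dot S$ is

$$2\mathrm ir(r-\mathrm iS)^{-1}\dot S(r-\mathrm iS)^{-1}.$$

For $r=1$, this has norm at most $2\|\dot S\|$. For any $r$ and $\dot S=ES+SE$, it equals $2\mathrm i(PEQ+QEP)$, where $P=r(r-\mathrm iS)^{-1}$ and $Q=S(r-\mathrm iS)^{-1}$. Its norm is then at most $2\|E\|$, because

$$PP^*+QQ^*=P^*P+Q^*Q=I.$$

The filters $1$ and $\lambda$ satisfy the same two bounds.

By Runge's theorem, $u_r$ is a uniform limit of polynomials on the closed $r/2$-neighborhood of $[-1,1]$ in $\mathbb C$. By Cauchy's formula, their values at $S$ and their derivatives converge uniformly over all graphs. After division by a factor tending to one, the polynomials are bounded by one on $[-1,1]$ and satisfy the derivative bounds above.

Substitute sufficiently accurate polynomials, and take $\eta$ small. The result is a ReLU GCNN with $d(\Phi,\Psi)\le23.2\kappa$. Apart from the initial factor $2B$, all its layers have $B_\ell\le1$. Each of its at most $n$ graph layers has $\gamma_\ell\le2$, and has absolute constant at most $2$ if $\rho=1$. This proves (6) and the theorem. ∎

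## VII. Proofs of Proposition 8 and Theorem 5

*Proof of Proposition 8:* The gain is at most one because $|h|\le1$ on $[-1,1]$. For $h(\lambda)=\lambda$, the absolute constant $an$ follows from the triangle inequality.

For the cubic $h$, let $\hat S=S+ES+SE$, $Q=I-S^2$ and $R=(SE+2ES)/2$. Direct expansion gives

$$h(\hat S)-h(S)=QR+R^TQ+O(\|E\|^2),\qquad I-h(S)^2=\tfrac14Q^2(4I-S^2)\succeq\tfrac34Q^2.$$

Let $x_t$ and $\hat x_t$ be the iterates of a unit input on $S$ and $\hat S$. There are diagonal contractions $D_t$ such that

$$\hat x_t-x_t=D_t\big(h(\hat S)\hat x_{t-1}-h(S)x_{t-1}\big).$$

For a unit vector $b$, put $b_n=D_nb$ and $b_{t-1}=D_{t-1}h(S)b_t$. Then

$$\langle b,\hat x_n-x_n\rangle=\sum_{t=1}^n\langle b_t,(QR+R^TQ)x_{t-1}\rangle+O(\|E\|^2).$$

The inequality $\frac34\|Qz\|^2\le\|z\|^2-\|h(S)z\|^2$ telescopes along both sequences. Hence $\sum_t\|Qx_{t-1}\|^2\le\frac43$ and $\sum_t\|Qb_t\|^2\le\frac43$. Since $\|R\|\le\frac32\|E\|$, Cauchy–Schwarz bounds the displayed sum by $2\sqrt{3n}\,\|E\|$. This gives the stated relative constant.

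For the lower bound, take $2n+1$ cells of two nodes each, arranged in a cycle. On cell $j$, let $p_j=(1,1)/\sqrt2$ and $q_j=(1,-1)/\sqrt2$. Put

$$S=\sum_j\big(q_{j+1}p_j^T+p_jq_{j+1}^T\big).$$

Then $S^2=I$, $h(S)=S$ and $|Sp_j|=p_{j+1}$. Thus $\Phi(S,p_0)=(1-a)p_0+ap_n$. If $d(\Phi,\Psi)\le a/2$, the output $\Psi(S,p_0)$ has norm at least $a/2$ on cell $n$. It has norm at least $1/2$ in total, so $\mathcal B(\Psi)\ge1/2$.

Because $S^2=I$, every filter of $\Psi$, of any order, acts as $X\mapsto XH^++SXH^-$, where $(H^\pm)^T=(H_\ell(1)\pm H_\ell(-1))/2$. We have $\|H^+\|\le B_\ell$. Comparing $H_\ell(\pm1)$ with $H_\ell(0)$ gives $\|H^-\|\le c_\ell$, where we may take either $c_\ell=2C_\ell$ or $c_\ell=C'_\ell$.

Let $m_\ell(k)$ be the Frobenius norm of $X_\ell$ on the cells at distance at least $k$ from cell $0$. Since $S$ joins only adjacent cells,

$$m_\ell(0)\le B_\ell m_{\ell-1}(0),\qquad m_\ell(k)\le B_\ell m_{\ell-1}(k)+c_\ell m_{\ell-1}(k-1)\quad(k\ge1).$$

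Initially $m_0(0)=1$, and $m_0(k)=0$ for $k\ge1$. With $\tau=\sum_\ell c_\ell/B_\ell$, it follows that

$$\frac a2\le m_L(n)\le\mathcal B\sum_{\ell_1<\dots<\ell_n}\prod_{j=1}^n\frac{c_{\ell_j}}{B_{\ell_j}}\le\mathcal B\,\frac{\tau^n}{n!}\le\mathcal B\Big(\frac{e\tau}n\Big)^n.$$

The middle sum vanishes unless there are at least $n$ graph layers. Moreover,

$$\mathcal B\tau\ge\frac ne\,\mathcal B^{1-1/n}(a/2)^{1/n}\ge\frac n{2e}(a/2)^{1/n}.$$

The left side is $\mathcal C$ or $\mathcal C_{\rm abs}$, according to the choice of $c_\ell$. ∎

*Proof of Theorem 5:* By scaling the output, assume $B=1$. Apply Proposition 8 with $a=2\delta$.

For (a), take $n=\lfloor\Gamma^2/(48\delta^2)\rfloor\ge1$. Then $2a\sqrt{3n}\le\Gamma$ and $n\ge\Gamma^2/(96\delta^2)$. Since $\Gamma\ge1$, we have $\delta^{1/n}\ge(48(n+1))^{-1/(2n)}\ge1/10$. Hence $\mathcal C\ge n/55$.

For (b), take $n=\lfloor\Lambda/(2\delta)\rfloor$. Then $an\le\Lambda$, $n\ge\Lambda/(4\delta)$ and $\delta^{1/n}\ge(2(n+1))^{-1/n}\ge1/4$. Hence $\mathcal C_{\rm abs}\ge n/22$. ∎

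## VIII. Proof of Theorem 7

*Proof:* For the upper bound, take $n=\lfloor2/t_\delta\rfloor+1\le2.5/t_\delta$. Then $\omega(2/n)\le\delta$. For small $\rho$, statement (6) gives $d(\Phi,\Psi)\le50\delta$ and $\mathcal C^*(\Psi)\le10B/t_\delta$.

For the lower bound, let $\Psi$ be a GCNN with $d(\Phi,\Psi)\le\delta/4$. Split an arbitrary matrix $E$ into its symmetric and skew parts $E_s$ and $E_a$, so that

$$ES+SE^T=(E_sS+SE_s)+(E_aS-SE_a).$$

The derivative of the $\ell$-th filter in the second direction is $X\mapsto E_a\mathcal H(X)-\mathcal H(E_aX)$. Here $\mathcal H$ is the filter with response $H_\ell(\lambda)-H_\ell(0)$, which is bounded by $2C_\ell\le\gamma_\ell$. The full derivative therefore has norm at most $3\gamma_\ell\|E\|$. Thus $\Psi$ satisfies (3) for all perturbations $ES+SE^T$, with constant $3\mathcal C^*(\Psi)$.

Let $\|G-I\|\le t\le1/2$, and put $G_s=I+s(G-I)$. The path $G_sSG_s^T$ has generator $E(s)=(G-I)G_s^{-1}$, of norm at most $2t$. Applying Lemma 13 to $\Psi$ gives

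$$\omega(t)\le\delta/2+12\,t\,\mathcal C^*(\Psi).$$

For $t_\delta<t\le1/2$, the left side exceeds $\delta$. Letting $t$ decrease to $t_\delta$ gives $\mathcal C^*(\Psi)\ge\delta/(24t_\delta)$. ∎
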